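# A Projection Dimension Sets the Minimax Exponent of Online Conformal Prediction with Soft Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (OCP) controls marginal coverage at rate $1/T$. For soft, overlapping groups, the algorithm POGO of Bharti, Pal, Teneggi and Sulam achieves rate $1/\sqrt T$, up to logarithms. We determine, family by family, how far this rate can be improved. Our setting is a fixed finite family of soft groups together with the marginal group, a miscoverage level $\alpha\le 1/2$, and worst-case streams with bounded scores.

The answer depends on one number $d\in[0,1]$: the largest upper box dimension of a one-dimensional projection of the set of possible membership vectors. Among deterministic algorithms with pinball regret at most $\alpha T^{1-\gamma}$, where $0\le\gamma<1/2$, the smallest cumulative coverage error has upper growth exponent
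$$\frac{d+\gamma(1-d)}{1+d}.$$
The square-root rate can therefore be beaten by a power of $T$ exactly when $d<1$, and every rate exponent between $-1/2$ and $-1$ occurs. The result follows from finite-time bounds that match up to logarithms and a factor $\sqrt k$, for $k$ groups. The upper bound is attained by one betting algorithm that knows neither the membership set nor the scale of the scores.

## 1 Introduction

OCP methods produce prediction intervals whose long-run coverage is $1-\alpha$ on any data stream. Since an average can hide a poorly served subpopulation, one also asks for coverage on each of $k$ groups. Membership is often uncertain, so a group is modeled as a function $c_j(X)\in[0,1]$.

Bharti et al. [4] gave a parameter-free algorithm for this problem, POGO, with cumulative coverage error $\tilde O(\sqrt{\alpha T})$. They asked whether radii richer than their linear model allow stronger guarantees.

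Two extreme cases are classical. With hard groups, one can calibrate each of the $2^k$ membership patterns separately and keep the error bounded. If memberships vary freely in $[0,1]^k$, the orthogonal-vector strategy from balancing games forces order $\sqrt T$. Many soft groups lie between these extremes: they come from confident classifiers, from rounded probabilities, or from weights such as the reciprocal of a count. The right rate should depend on the *range* $V\subseteq[0,1]^k$ of the membership vector, and on how much efficiency one is willing to give up.

**Contributions.** We identify this dependence for every $V$, assuming that $\alpha\le1/2$ and that marginal coverage is among the requirements. The relevant quantity is
$$\Lambda_V(m)=\inf\Big\{N+\sqrt{m\textstyle\sum_{i=1}^N\operatorname{diam}V_i}\ :\ V\subseteq V_1\cup\dots\cup V_N\Big\}.\tag{1}$$
Let $n=\alpha T$ and $n^{-1/2}\le\epsilon\le1/2$.

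1. **A lower bound for every family.** A deterministic algorithm with pinball regret at most $\epsilon n$ has worst-case cumulative error $\Omega\big(\epsilon^{-1}\Lambda_V(\epsilon^2n)/\sqrt{k\ln n}\big)$. Without any regret requirement, the bound holds with $\epsilon=1$. That version also applies to randomized algorithms facing adaptively chosen memberships.
2. **One algorithm for all families.** On bounded scores, a piecewise-linear betting algorithm has error $\tilde O(\epsilon^{-1}\Lambda_V(\epsilon^2n))$ and regret $\tilde O(\epsilon n)$ against bounded linear radii, without knowing $V$.
3. **The exponent.** For fixed $k$, the growth of $\Lambda_V$ is set by the box dimensions of the *projections* of $V$. The covering numbers of $V$ itself do not determine it.

### 1.1 Related Work

**Online conformal prediction.** Adaptive conformal inference [9] has bounded cumulative marginal error. Mondrian methods [17] calibrate the cells of a partition separately. POGO extends the portfolio method of Liu et al. [12] to groups.

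Ramalingam et al. [15] prove a $\sqrt T$ bound for gradient descent with real-valued groups, and a matching bound on the growth of its iterates. That lower bound concerns their algorithm only. Gui et al. [10] and M. Liu [11] study the cost of enforcing *marginal* coverage. The case of our tradeoff in which $V$ is a single point is a pinball-regret analogue of the phase transition in [10].

**Balancing games.** Controlling coverage alone amounts to signing vectors online. Spencer [16] treated vectors from a ball. Bárány [3] solved the infinite-horizon game for finite sets up to a factor of two; see also [5]. Bansal et al. [2] proved a $T^{1/3}$ bound for carpooling, where the dimension may grow. We know of no earlier finite-horizon characterization for arbitrary infinite sets.

These results, like ours, concern adaptive adversaries. Randomized signing of a sequence fixed in advance is much easier [1].

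**Borrowed tools.** Lemma B.2 is a discrete form of Frostman's lemma and of the energy proof of Marstrand's projection theorem [13]. The box dimension of projections was studied by Falconer and Howroyd [7]. Our clustering rule is a variant of the primal–dual algorithm of Fotakis and Koutris [8].

Deriving radii from wealth follows [4, 12, 14], and moving the working level follows [9]. Holding one error bounded while others drift slowly is in the spirit of Even-Dar et al. [6].

## 2 Problem Setting

Fix $\alpha\in(0,1/2]$ and a horizon $T$ with $n:=\alpha T\ge4$. There are $k$ soft groups and the marginal group $c_0\equiv1$. Let $V\subseteq[0,1]^k$ be the range of $\mathbf c=(c_1,\dots,c_k)$. All distances, balls and diameters are in $\ell_\infty$, and balls are closed.

In round $t$ the algorithm sees $\mathbf c_t\in V$ and outputs a radius $\tau_t\in\mathbb R$. A score $S_t\ge0$ is then revealed. Put
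$$M_t=\mathbf 1\{S_t>\tau_t\},\qquad Z_t=M_t-\alpha.$$

**Coverage.** The cumulative error is
$$\mathsf{Err}_T=\max_{t\le T}\ \max_{0\le j\le k}\Big|\sum_{s\le t}Z_sc_{s,j}\Big|.$$
A group of soft size $T_j=\sum_tc_{t,j}$ has coverage within $\mathsf{Err}_T/T_j$ of $1-\alpha$. For groups of non-vanishing frequency, the coverage rate is thus $O(\mathsf{Err}_T/T)$.

**Efficiency.** Let $l_t(y)=\max\{(1-\alpha)(S_t-y),\alpha(y-S_t)\}$ be the pinball loss. For $u\in\mathbb R^{k+1}$, define
$$\mathsf{Reg}_T(u)=\sum_t\Big[l_t(\tau_t)-l_t\Big(\sum_{j=0}^ku_jc_{t,j}\Big)\Big].$$
We have $l_t(y)\ge Z_t(S_t-y)$ for all $y$, with equality at $y=\tau_t$. Hence
$$\mathsf{Reg}_T(u)\le G_T+\|u\|_1\mathsf{Err}_T,\qquad G_T:=-\sum_tZ_t\tau_t.\tag{2}$$

**The minimax error.** Consider streams with $\mathbf c_t\in V$ and $S_t\in[0,1]$. Let $\mathcal E_T(V,R)$ be the infimum of the worst-case $\mathsf{Err}_T$ over deterministic algorithms that guarantee $\mathsf{Reg}_T(u)\le R$ for all $\|u\|_1\le1$.

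**Geometry.** The quantity $\Lambda_V(m)$ is nondecreasing in $V$ and in $m$. For $m\ge1$ it satisfies $1\le\Lambda_V(m)\le2\sqrt m$. We also use
$$K_V(\delta)=\inf\Big\{N+\delta^{-1}\sum_{i\le N}\operatorname{diam}V_i:\ V\subseteq\bigcup_{i\le N}V_i\Big\}.$$
Let $\mathcal N_A(\delta)$ be the least number of sets of diameter at most $\delta$ that cover $A$. The *projection dimension* of $V$ is
$$d(V)=\sup_{\theta\in\mathbb R^k}\ \limsup_{\delta\to0}\frac{\ln\mathcal N_{\langle\theta,V\rangle}(\delta)}{\ln(1/\delta)}\ \in[0,1].$$
It is the largest upper box dimension of the set of radii that one linear model can output.

## 3 Lower Bounds via Projections

The adversary writes the algorithm's own error into the membership of the next sample. Let $x_t=\sum_{s\le t}Z_s$. Suppose that $V=[0,1]$ and that all errors stay below $h$. The adversary plays $c_t=\frac12+\frac{x_{t-1}}{2h}$. The error of the soft group is then
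$$\sum_tZ_tc_t=\frac{x_T}{2}+\frac{x_T^2-\sum_tZ_t^2}{4h}.$$
Since $\sum_tZ_t^2$ has order $n$, this forces $h\gtrsim\sqrt n$.

For general $V$, the adversary can write only finitely many well-separated values, read along a direction $\theta$. It assigns each value to a bin of possible errors $x_t$. An algorithm that lets $x_t$ cross between bins accumulates group error. An algorithm that prevents the crossings accumulates regret. A random direction supplies enough separated values.

**Theorem 3.1 (Lower bound).** *Let $V\subseteq[0,1]^k$ be nonempty. Put $\kappa=1$ if $k=1$ and $\kappa=\sqrt{2k\ln n}$ otherwise.*

*(a) There is a rule choosing $\mathbf c_t\in V$ from $Z_1,\dots,Z_{t-1}$ such that, whatever the radii and scores,*
$$\mathsf{Err}_T\ge\frac{\Lambda_V(n)}{4000\,\kappa}.$$

*(b) Let $n^{-1/2}\le\epsilon\le1$. Suppose a deterministic algorithm has regret at most $\epsilon n$ against the constant radius $1/2$ on every stream with $\mathbf c_t\in V$ and $S_t\in\{0,1\}$. Then on one such stream*
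$$\mathsf{Err}_T\ge\frac{\Lambda_V(\epsilon^2n)}{4000\,\kappa\,\epsilon}.$$

**Error at the final time.** The theorem bounds the error at some time $t\le T$. The adversary can preserve a fixed fraction of it until time $T$.

Let $\mathbf y=\sum_{s\le t}Z_s\mathbf c_s$, suppose $\max\{|x_t|,\|\mathbf y\|\}\ge h$, and fix $v,v'\in V$ at distance $\Delta$. By the triangle inequality, one of $\mathbf y-x_tv$ and $\mathbf y-x_tv'$ has norm at least $\Delta h/4$. Repeating the corresponding membership vector leaves that difference unchanged. The error at time $T$ is then at least $\Delta h/8$.

## 4 Matching Upper Bounds via Local Betting

Formula (1) suggests covering $V$ by cells of very different sizes. A cell of diameter $\rho$ that receives $t$ samples should cost about $1/\epsilon+\sqrt{\rho\alpha t}$.

Within a cell, write $\mathbf c_t=z+\rho\phi_t$, where $z$ is the center. The error in the constant term counts in full, whereas the error in $\phi_t$ is discounted by $\rho$. We therefore keep the first error bounded and let the second drift. This is done by betting at a level slightly different from $\alpha$.

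### 4.1 The Algorithm and Its Guarantee

> **Algorithm 1 (Local betting).**
>
> **Input:** $\alpha$, $T$ and $\epsilon$. Put $m=\epsilon^2n$ and start in phase $i=0$. Phase $i$ uses the scale $\delta_i=2^i/m$ and begins with no anchors and no cells.
>
> In round $t$:
>
> 1. If $\mathbf c_t$ lies in a cell of the current phase, select the first such cell. Otherwise:
>    - If the phase already has $2^i$ anchors, start the next phase and increase $i$ by one.
>    - Make $\mathbf c_t$ an anchor. Let $r\ge1$ be the largest power of two such that $B(\mathbf c_t,r\delta_i)$ contains at least $r$ anchors.
>    - Open and select the cell $B(\mathbf c_t,2r\delta_i)$. Give it weight $r$, center $z=\mathbf c_t$, width $\rho=\min\{1,2r\delta_i\}$ and rate $\beta=\epsilon/r$. Initialize its state as $x=0$ and $W_j^\pm=1/k$ for $1\le j\le k$.
> 2. In the selected cell, put $\phi=(\mathbf c_t-z)/\rho$ and
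> $$p=\frac{\alpha\beta}{e^\beta-1}\ \text{ if }x\ge0,\qquad p=\frac{\alpha\beta}{1-e^{-\beta}}\ \text{ if }x<0.$$
> 3. For $M\in\{0,1\}$, let
> $$\Phi(M)=2\cosh\big(\beta(x+M-\alpha)\big)+\sum_{j,\pm}W_j^\pm\big(1\pm\beta\phi_j(M-p)\big).$$
> Output $\tau_t=\Phi(1)-\Phi(0)$.
> 4. Observe $M_t$. Update $x\leftarrow x+Z_t$ and $W_j^\pm\leftarrow W_j^\pm\big(1\pm\beta\phi_j(M_t-p)\big)$.

The radius is affine in $\mathbf c_t$ within each cell. The input $\epsilon$ selects a point on the coverage–regret frontier. It does not have to be tuned to the data.

**Theorem 4.1 (Upper bound).** *Let $n^{-1/2}\le\epsilon\le1/2$. On any stream, put $V_T=\{\mathbf c_1,\dots,\mathbf c_T\}$, $D=\max_tS_t$ and $U=\ln\big(k(4+T+\sum_tS_t)\big)$. Algorithm 1 satisfies*
$$\mathsf{Err}_T\le50\,U\log_2n\cdot\frac{\Lambda_{V_T}(\epsilon^2n)}{\epsilon},$$
*and, for every $u\in\mathbb R^{k+1}$,*
$$\mathsf{Reg}_T(u)\le(52+2D)\,\epsilon n+(D+\|u\|_1)\,\mathsf{Err}_T.$$

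As with POGO, polynomially growing scores cost only a logarithm in coverage. The proof also applies if the stream stops before time $T$. An unknown horizon can therefore be handled by restarting on blocks of doubling length with $\epsilon=\min\{1/2,n^{-\gamma}\}$, for a fixed $\gamma\in[0,1/2]$. This costs one more logarithm.

**Corollary 4.2 (The frontier).** *There is an absolute constant $C$ such that the following hold for every nonempty $V\subseteq[0,1]^k$. Write $L=\ln(kT)\ln n$.*

*(a) If $CL\sqrt n\le R\le n$, then*
$$\frac{1}{C\sqrt{k\ln n}}\ \le\ \frac{\mathcal E_T(V,R)}{(n/R)\,\Lambda_V(R^2/n)}\ \le\ CL.$$

*(b) Fix $k$, $\alpha$, $V$ and $\gamma\in[0,1/2)$, and let $d=d(V)$. Then*
$$\limsup_{T\to\infty}\frac{\ln\mathcal E_T(V,\alpha T^{1-\gamma})}{\ln T}=\frac{d+\gamma(1-d)}{1+d}.$$

We compare this with POGO for fixed $k$ and $\alpha$ and bounded scores.

**Regret of order $\sqrt T$.** POGO has error $\tilde O(\sqrt T)$. Its wealth is nonnegative, which gives $G_T\le1$ [4, Eq. (35)]. By (2), its regret is also $\tilde O(\sqrt T)$.

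Theorem 3.1(b) now shows that its worst-case error is $\tilde\Omega(\sqrt T)$ on *every* $V$, hard groups included. POGO thus sits at one end of the frontier for every family, up to logarithms.

**Larger regret, $d=1$.** By Theorem 3.1(a), no algorithm improves the exponent $1/2$. This holds however rich its radii are and however large its regret is.

**Larger regret, $d<1$.** Every budget $T^{1-\gamma}$ with $\gamma<1/2$ buys a polynomial improvement. With $\epsilon=1/\ln T$, Algorithm 1 has vanishing average regret and coverage rate at most $T^{-1/(1+d)+o(1)}$ on groups of non-vanishing frequency. This is the best possible exponent even if regret is ignored.

### 4.2 The Naive Approach: Cells of Equal Size

Suppose $V$ is known and the scores lie in $[0,1]$. Split $V$ into $\mathcal N=\mathcal N_V(\delta)$ cells of diameter at most $\delta\le1$. In each cell, force coverage when its sum of $Z_t$ is positive, and force a miss otherwise.

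Every cell sum stays in $[-1,1]$, so $\sum_t|Z_t|\le2n+\mathcal N$. Replacing each $\mathbf c_t$ by a fixed point of its cell gives
$$\mathsf{Err}_T\le2\mathcal N_V(\delta)+2\delta n.$$

For $k=1$, take $\delta=\Lambda_V(n)/n$. Then $\mathcal N_V(\delta)\le K_V(\delta)\le2\Lambda_V(n)$, so $\mathsf{Err}_T\le6\Lambda_V(n)$. With one soft group and no regret requirement, the minimax error is therefore $\Theta(\Lambda_V(n))$, with absolute constants.

For $k\ge2$ this bound can be off by a power of $n$, as the next section shows.

## 5 Examples

**Table 1.** The order of $\Lambda_V(n)$. It is the optimal cumulative error without a regret requirement, up to constants for $k=1$ and up to logarithms for $k=2$.

| Memberships | Range $V$ | $\Lambda_V(n)$ |
|---|---|---|
| Hard | $\{0,1\}$ | $1$ |
| Geometric weights | $\{2^{-i}:i\ge0\}$ | $\ln n$ |
| Rounded probabilities | $\{0,1/N,\dots,1\}$ | $\min\{N,\sqrt n\}$ |
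| Confident classifier, $\eta\le\frac12$ | $[0,\eta]\cup[1-\eta,1]$ | $1+\sqrt{\eta n}$ |
| Power weights, fixed $a>0$ | $\{i^{-a}:i\ge1\}$ | $n^{1/(2+a)}$ |
| One reciprocal count | $\{1/i:i\ge1\}$ | $n^{1/3}$ |
| Two reciprocal counts | $\{1/i:i\ge1\}^2$ | $n^{3/7}$ |
| Unrestricted | $[0,1]$ | $\sqrt n$ |

The power weights realize every exponent in $(0,1/2)$.

The last two rows have covering numbers of the same order, $1/\delta$, yet their rates differ polynomially. Metric entropy therefore does not determine the rate. For two reciprocal counts, the best bound from Section 4.2 is $\sqrt n$. An optimal cover uses one large cell near the origin and many small cells elsewhere.

## 6 Conclusion

For a fixed family of soft groups that includes the marginal group, the range of the membership vector determines the worst-case coverage–regret frontier up to logarithms. POGO attains the low-regret end of this frontier. Its coverage exponent can be improved exactly when every linear projection of the range has upper box dimension bounded away from one.

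The results have three limits. First, the bounds differ by $\sqrt k$, so they do not settle families whose size grows polynomially with $T$. Second, we control the largest cumulative error, and POGO's $\sqrt{T_j}$ bound can be better for a very rare group. Third, our radii are piecewise linear, and we do not claim that globally linear radii cannot match them.

## A Proofs

For a cover of $V$, we write $N$ for the number of sets and $\Sigma$ for the sum of their diameters.

### A.1 Proof of Theorem 3.1

In part (a), set $\epsilon=1$. Put
$$m=\epsilon^2n\in[1,n],\qquad\Lambda=\Lambda_V(m),\qquad\delta=\kappa\Lambda/m\ge1/n.$$
Every cover has $N\ge\Lambda/2$ or $\Sigma\ge\Lambda^2/(4m)$. Hence $K_V(\delta)\ge\Lambda/(4\kappa)$.

Since $n\ge4$, we have $1+\ln(1+1/\delta)\le2\ln n$. Lemma B.2 therefore gives a vector $\theta$ with $\|\theta\|_1\le1$ such that $\langle\theta,V\rangle$ contains $J\ge\Lambda/(40\kappa)$ points separated by
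$$\delta'=\frac{\delta}{4\kappa^2}=\frac{\Lambda}{4\kappa m}.$$
By Lemma B.1, the adversary can force
$$\mathsf{Err}_T\ge\frac1{96}\min\Big\{\frac{\Lambda}{40\kappa\epsilon},\ \frac{\Lambda}{4\kappa\epsilon},\ n\Big\}.$$
As $\Lambda/\epsilon\le2\sqrt n\le n$, the first term is the smallest. ∎

### A.2 Proof of Theorem 4.1

Put $\Lambda=\Lambda_{V_T}(m)$, and let $I$ be the last phase. By Lemma B.4,
$$2^I\le3\Lambda\le6\sqrt m\le3\sqrt n,$$
so $I+1\le2\log_2n$.

**Coverage.** By Lemma B.4, the total weight of all cells is at most
$$(I+1)2^{I+1}\le12\Lambda\log_2n.$$
Each cell has $1/\beta=r/\epsilon$ and $\rho\beta\le2\epsilon\delta_I\le6\Lambda/(\epsilon n)$. Summing (6) over the cells gives, for every group and at every time, an error of at most
$$\frac{36\,U\Lambda\log_2n}{\epsilon}+\frac{24\Lambda}{\epsilon}\le\frac{50\,U\Lambda\log_2n}{\epsilon}.$$

**Regret.** There are at most $2^{I+1}\le12\epsilon\sqrt n\le6\epsilon n$ cells, and each has $\beta\le\epsilon$. Summing (7) over the cells gives
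$$G_T\le26\epsilon n+\epsilon\alpha\sum_t|\tau_t|.$$
Since $\alpha\le1/2$, we have $\alpha|\tau_t-S_t|\le l_t(\tau_t)=Z_t(S_t-\tau_t)$. Thus $\alpha|\tau_t|\le M_tS_t-Z_t\tau_t$.

Also $\sum_tM_t\le n+\mathsf{Err}_T$. It follows that
$$(1-\epsilon)G_T\le26\epsilon n+\epsilon D(n+\mathsf{Err}_T).$$
With $\epsilon\le1/2$, this yields $G_T\le(52+2D)\epsilon n+D\,\mathsf{Err}_T$. Now apply (2). ∎

### A.3 Proof of Corollary 4.2

**(a)** The lower bound is Theorem 3.1(b) with $\epsilon=R/n$.

For the upper bound, run Algorithm 1 with $\epsilon=R/(108n)$, which is admissible when $C$ is large. Here $D\le1$ and $U=O(\ln(kT))$. Theorem 4.1 and the monotonicity of $\Lambda$ give the stated error.

Since $\Lambda_{V_T}(\epsilon^2n)/\epsilon\le2\sqrt n$, this error is also $O(L\sqrt n)$. The regret is therefore at most $R/2+O(L\sqrt n)$, which is at most $R$ when $C$ is large.

**(b)** We first show that $d$ equals
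$$d':=\limsup_{\delta\to0}\frac{\ln K_V(\delta)}{\ln(1/\delta)}.$$
If $\|\theta\|_1\le1$, projection does not increase diameters. A subset of the line of diameter $\Delta$ is covered by at most $1+\Delta/\delta$ intervals of length $\delta$. Hence
$$\mathcal N_{\langle\theta,V\rangle}(\delta)\le K_V(\delta).\tag{3}$$
Box dimension is invariant under scaling, so $d\le d'$.

Conversely, choose $\delta_l\to0$ along which $d'$ is attained. For each $l$, the event in Lemma B.2 has probability at least $1/2$. Some $\theta$ therefore belongs to infinitely many of these events. The separation in that lemma is $\delta_l^{1+o(1)}$, so $\langle\theta,V\rangle$ has upper box dimension at least $d'$.

Next, for all $\delta,m>0$,
$$\tfrac12\min\{K_V(\delta),\delta m\}\le\Lambda_V(m)\le K_V(\delta)+\delta m.\tag{4}$$
The right inequality follows from $\sqrt{m\Sigma}\le\Sigma/\delta+\delta m$. The left one holds because every cover has $N\ge K_V(\delta)/2$ or $\Sigma\ge\delta K_V(\delta)/2$.

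Use the right inequality with $\delta=m^{-1/(1+d)}$, and the left one with $\delta=\delta_l$ and $m=K_V(\delta_l)/\delta_l$. This gives
$$\limsup_{m\to\infty}\frac{\ln\Lambda_V(m)}{\ln m}=\frac d{1+d}.$$
By monotonicity, the same limsup is obtained along $m=\alpha T^{1-2\gamma}$ with integer $T$.

By part (a), $\mathcal E_T(V,\alpha T^{1-\gamma})$ equals $T^\gamma\Lambda_V(\alpha T^{1-2\gamma})$ up to logarithmic factors. Its exponent is $\gamma+(1-2\gamma)d/(1+d)$, as claimed. ∎

### A.4 Proof of the Entries of Table 1

For $k=1$ we have $\mathcal N_V(\delta)\le K_V(\delta)\le2\mathcal N_V(\delta)$. For small $\delta$, the covering numbers of the one-dimensional rows have orders
$$1,\quad\ln\tfrac1\delta,\quad\min\{N,\tfrac1\delta\},\quad1+\tfrac\eta\delta,\quad\delta^{-1/(1+a)},\quad\delta^{-1/2},\quad\tfrac1\delta.$$
The entries follow from (4).

For $V=\{1/i\}^2$, it suffices by (4) to show that $K_V(\delta)\asymp\delta^{-3/4}$.

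*Upper bound.* Use the square $[0,\delta^{1/4}]^2$ as one set, at cost $1+\delta^{-3/4}$. Every remaining point has a coordinate exceeding $\delta^{1/4}$, which takes at most $\delta^{-1/4}$ values. The other coordinate is covered by $O(\delta^{-1/2})$ intervals of length $\delta$.

*Lower bound.* For an integer $q\ge1$, consider the numbers
$$\tfrac12\big(1/i+1/j\big),\qquad q\le i\le2q,\quad8q^2\le j\le16q^2.$$
Distinct values of $1/i$ differ by at least $1/(4q^2)$. The values of $1/j$ lie in an interval of length $1/(16q^2)$ and differ by at least $1/(256q^4)$. We thus obtain at least $8q^3$ numbers separated by $1/(512q^4)$. Apply (3) with $\theta=(\frac12,\frac12)$. ∎

## B Useful Lemmas

### B.1 Separated values force error

**Lemma B.1.** *Let $\|\theta\|_1\le1$ and $\delta>0$. Suppose $v_1,\dots,v_J\in V$ and the numbers $a_i=\langle\theta,v_i\rangle$ satisfy $a_{i+1}-a_i\ge\delta$. In the setting of Theorem 3.1(b), and in that of Theorem 3.1(a) with $\epsilon=1$, the adversary can force*
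$$\mathsf{Err}_T\ge\tfrac1{96}\min\{J/\epsilon,\ \delta\epsilon n,\ n\}.$$

*Proof.* Put $R=2n$ in case (a) and $R=\epsilon n$ in case (b), so that $R\ge\sqrt n$. Let $w=n/(24R)$.

Cut $[-Jw/2,Jw/2)$ into consecutive left-closed intervals $Q_1,\dots,Q_J$ of length $w$, with midpoints $\mu_i$. Recall that $x_t=\sum_{s\le t}Z_s$. When $x_{t-1}\in Q_i$, the adversary plays $\mathbf c_t=v_i$ and we set
$$b_t=(\mu_i-x_{t-1})/w\in[-\tfrac12,\tfrac12].$$
Outside these intervals, it plays $v_1$ and we set $b_t=0$.

**A pathwise inequality.** Suppose $\mathsf{Err}_T\le h<\min\{Jw/2,n/4\}$. Then $x_t$ never leaves the intervals.

Let $\psi$ be continuous, with $\psi(0)=0$ and slope $a_i$ on $Q_i$. On $Q_i$, define
$$\chi(x)=\frac{x^2-(x-\mu_i)^2}{2w}.$$
The function $\chi$ is continuous, has slope $\mu_i/w$ on $Q_i$, and satisfies $0\le x^2/(2w)-\chi(x)\le w/8$.

From one interval to the next, the slope of $\chi$ rises by $1$ and that of $\psi$ rises by at least $\delta$. So $F=\psi-\delta\chi$ is convex, and
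$$F(x_t)-F(x_{t-1})\ge Z_t\langle\theta,\mathbf c_t\rangle-\delta Z_t\Big(\frac{x_{t-1}}w+b_t\Big).$$
Sum over $t$ and use $2\sum_tZ_tx_{t-1}=x_T^2-\sum_tZ_t^2$. This gives
$$\psi(x_T)-\sum_tZ_t\langle\theta,\mathbf c_t\rangle\ge\delta\Big(\frac{\sum_tZ_t^2}{2w}-\sum_tb_tZ_t-\frac w8\Big).$$
The left side is at most $2h$, because $|a_i|\le1$ and $\|\theta\|_1\le1$.

The identity $Z_t^2=\alpha(1-\alpha)+(1-2\alpha)Z_t$ gives $\sum_tZ_t^2\ge n/2-h\ge n/4$. Since $n/(8w)=3R$ and $w/8\le R$, we obtain
$$\frac{2h}\delta\ge2R-\sum_tb_tZ_t.\tag{5}$$

**Case (a).** The identity $|Z_t|=2\alpha(1-\alpha)+(1-2\alpha)Z_t$ gives
$$\sum_tb_tZ_t\le\tfrac12(2n+h)\le R.$$
So (5) yields $h\ge\delta R/2$.

**Case (b).** Generate the scores as follows.

- If $\tau_t<0$, set $S_t=1$.
- If $\tau_t\ge1$, set $S_t=0$.
- Otherwise, draw $S_t\sim\mathrm{Bernoulli}(\alpha)$ independently.

In the first two cases, $l_t(\tau_t)-l_t(\frac12)\ge\frac12|Z_t|\ge b_tZ_t$. In the third case, $Z_t=S_t-\alpha$ has conditional mean zero, and every radius in $[0,1]$ has expected loss $\alpha(1-\alpha)$. Therefore
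$$\mathbb E\sum_tb_tZ_t\le\mathbb E\sum_t\big[l_t(\tau_t)-l_t(\tfrac12)\big]\le R.$$
Let $h$ be the largest error among the finitely many streams that can be generated. If $h<\min\{Jw/2,n/4\}$, then (5) holds on each of them. Taking expectations gives $h\ge\delta R/2$.

In both cases the error is at least $\min\{Jw/2,\delta R/2,n/4\}$, which implies the claim. ∎

### B.2 A random projection has many separated values

**Lemma B.2.** *Let $\delta>0$, put $H=1+\ln(1+1/\delta)$, and let $\theta$ be uniform on $[-1/k,1/k]^k$. With probability at least $1/2$, the set $\langle\theta,V\rangle$ contains at least $K_V(\delta)/10$ points separated by $\delta/(4kH)$. If $k=1$, then $V$ itself contains at least $K_V(\delta)/5$ points separated by $\delta$.*

*Proof.* Call a finite set $P\subseteq V$ *sparse* if every nonempty $A\subseteq P$ satisfies
$$|A|\le1+\operatorname{diam}(A)/\delta.$$
A sparse set is $\delta$-separated and has at most $1+1/\delta$ points. Fix an inclusion-maximal sparse set $P$.

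**The set $P$ is large.** For each $v\in V$, there is an integer $r(v)\in[1,|P|]$ such that $B(v,r(v)\delta)$ contains at least $r(v)$ points of $P$. For $v\in P$, take $r(v)=1$. For $v\notin P$, maximality gives a nonempty $A\subseteq P$ with $\operatorname{diam}(A\cup\{v\})<\delta|A|$, and we take $r(v)=|A|$.

Among these balls, repeatedly select a largest one that is disjoint from those already selected. The selected radii $r_i\delta$ satisfy $\sum_ir_i\le|P|$, so the process stops.

Every ball meets a selected ball of at least its own radius. Hence the selected balls, with their radii doubled, cover $V$. It follows that
$$K_V(\delta)\le\sum_i(1+4r_i)\le5|P|.$$
This proves the claim for $k=1$.

**Few pairs collide.** Put $\delta'=\delta/(4kH)$. For distinct $v,v'$, condition on all coordinates of $\theta$ except one where $|v_j-v'_j|$ is largest. This gives
$$\Pr\big(|\langle\theta,v-v'\rangle|<\delta'\big)\le\frac{k\delta'}{\|v-v'\|}.$$
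By sparsity, the $j$-th nearest neighbor of any $v\in P$ within $P$ is at distance at least $j\delta/2$. The expected number of colliding unordered pairs is therefore at most
$$\frac{|P|}2\sum_{j<|P|}\frac{2k\delta'}{j\delta}\le\frac{|P|}4.$$
By Markov's inequality, with probability at least $1/2$ there are at most $|P|/2$ such pairs. Deleting one point from each leaves at least $|P|/2\ge K_V(\delta)/10$ points. ∎

### B.3 The guarantee within one cell

**Lemma B.3.** *Number the rounds assigned to one cell as $s=1,2,\dots$. For every prefix of length $t$ and every $0\le j\le k$,*
$$\Big|\sum_{s\le t}Z_sc_{s,j}\Big|\le\frac{3U}\beta+4\rho\alpha\beta t,\tag{6}$$
$$-\sum_{s\le t}Z_s\tau_s\le4+2\alpha\beta t+\alpha\beta\sum_{s\le t}|\tau_s|.\tag{7}$$

*Proof.* We have $\beta\le1/2$ and $\phi_s\in[-1,1]^k$. The inequalities $e^\beta\le1/(1-\beta)$ and $e^{-\beta}\le1/(1+\beta)$ give $|p_s-\alpha|\le\alpha\beta$. In particular, $0<p_s\le3/4$ and $p_s^2\le2\alpha$.

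Let $\Phi_s=2\cosh(\beta x)+\sum_{j,\pm}W_j^\pm$ be the wealth of the cell after round $s$. All its terms are positive, and $\Phi_0=4$.

**One step.** Take expectations over an auxiliary $M\sim\mathrm{Bernoulli}(p_s)$, and put $Z=M-\alpha$. Each $W_j^\pm$ is unchanged in expectation.

If $x\ge0$, then $e^{-\beta x}\le1$, and
$$\mathbb Ee^{\beta Z}=e^{-\alpha\beta}(1+\alpha\beta)\le1,\qquad\mathbb Ee^{-\beta Z}\le e^{\alpha\beta}\le1+2\alpha\beta.$$
If $x<0$, then $e^{\beta x}\le1$, and
$$\mathbb Ee^{-\beta Z}=e^{\alpha\beta}(1-\alpha\beta)\le1,\qquad\mathbb Ee^{\beta Z}\le1+\alpha\beta e^\beta\le1+2\alpha\beta.$$
In both cases, $\mathbb E\,\Phi(M)\le\Phi_{s-1}+2\alpha\beta$.

By the choice of radius, $\Phi(M)=\mathbb E\,\Phi(M)+\tau_s(M-p_s)$ for both values of $M$. Hence
$$\Phi_s\le\Phi_{s-1}+2\alpha\beta+\tau_s(M_s-p_s).\tag{8}$$
Summing (8), and using $\Phi_t\ge0$ and $|p_s-\alpha|\le\alpha\beta$, proves (7).

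**Coverage.** A miss has $\tau_s<S_s$, and a covered round has $\tau_s\ge0$. So $\tau_s(M_s-p_s)\le S_s$ in every round, and (8) gives $\Phi_t\le e^U/k$. In particular,
$$\Big|\sum_{s\le t}Z_s\Big|\le U/\beta,$$
which proves (6) for $j=0$.

For $j\ge1$, we have $\ln(kW_j^\pm)\le U$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\beta\Big|\sum_{s\le t}\phi_{s,j}(M_s-p_s)\Big|\le U+\beta^2\sum_{s\le t}(M_s-p_s)^2.$$
Moreover,
$$\sum_{s\le t}(M_s-p_s)^2\le\sum_{s\le t}(M_s+p_s^2)\le3\alpha t+U/\beta.$$
Replacing $p_s$ by $\alpha$ changes the sum $\sum_s\phi_{s,j}(M_s-p_s)$ by at most $\alpha\beta t$. Therefore
$$\Big|\sum_{s\le t}\phi_{s,j}Z_s\Big|\le\frac{3U}{2\beta}+4\alpha\beta t.$$
Finally, $c_{s,j}=z_j+\rho\phi_{s,j}$ with $z_j,\rho\in[0,1]$, which gives (6). ∎

### B.4 The cost of the cells

**Lemma B.4.** *The cells opened in phase $i$ have total weight at most $(i+1)2^i$. The last phase $I$ satisfies $2^I\le3\Lambda_{V_T}(m)$.*

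*Proof.* Consider two cells of the same weight $r$ in phase $i$. The later center lies outside the earlier cell, so the centers are more than $2r\delta_i$ apart. The balls of radius $r\delta_i$ around them are therefore disjoint, and each contains at least $r$ anchors.

The cells of weight $r$ thus have total weight at most $2^i$. There are at most $i+1$ possible weights, which proves the first claim.

The second claim is clear for $I=0$. Otherwise, phase $I-1$ had $a=2^{I-1}$ anchors and scale $\delta=a/m$.

Let $A$ be any set, and let $r_A$ be the least power of two that is at least $\max\{1,\operatorname{diam}(A)/\delta\}$. If $A$ receives its $r_A$-th anchor in this phase, the cell opened at that moment has weight at least $r_A$, and so contains $A$. No further anchor of the phase can lie in $A$. Thus $A$ holds at most
$$r_A\le1+2\operatorname{diam}(A)/\delta$$
anchors of the phase.

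Summing over any cover of $V_T$ gives $a\le N+2m\Sigma/a$, and hence $a\le N+\sqrt{2m\Sigma}$. Taking the infimum over covers yields $2^I\le2\sqrt2\,\Lambda_{V_T}(m)$. ∎
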